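# Adapting to an Arbitrarily Varying Source Costs at Most a Universal Constant Times the Memoryless Redundancy

Claude

*Autonomous unpublished manuscript*

*Abstract*—**An arbitrarily varying source emits independent letters whose distributions are selected, from a known family, by an unknown individual state sequence. Feder and Merhav identified the cost of adapting a lossless code to the type of this sequence as an inter-class capacity $c_n$, and bounded it by counting types. We determine $c_n$ within a universal factor. For every family, every alphabet, and every block length, $C_n\le c_n\le 12C_n$, where $C_n$ is the minimax redundancy when the states are i.i.d. with an unknown distribution. No positivity, smoothness, or cardinality assumption is needed. The proof converts any code for i.i.d. states into a code for individual state sequences, and it preserves every concave redundancy bound within the same factor.**

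**We also prove that $c_n\le(2+50/\log k)C_{kn}$ for every integer $k\ge2$. The constant 2 cannot be lowered, as the noiseless source shows. Finally, for sequential prediction of directly observed outcomes from a finite set, under an arbitrary nonnegative loss function, we show that the minimax regrets for randomly ordered individual data and for i.i.d. data are within a universal factor of each other.**

*Index Terms*—**Universal coding, arbitrarily varying sources, inter-class capacity, permutation mixtures, noisy permutation channel, random-order prediction.**

## I. Introduction

Uncertainty about the state of an information source can be modeled in two classical ways. Suppose that the $t$th letter is drawn from $p(\cdot|s_t)$, where the family $\{p(\cdot|s)\}$ is known and the states are hidden. In the probabilistic model, the states are i.i.d. with an unknown distribution. The output is then memoryless, and the price of universality is the capacity $C_n$ of a class of memoryless sources. In the deterministic model, called the arbitrarily varying source (AVS), the states form an individual sequence, fixed in advance. In statistics, these are the empirical Bayes model and the compound model of Robbins [12], [13].

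Feder and Merhav [4] treated the AVS as a hierarchy whose classes are the type classes of state sequences. They split the redundancy into two parts. The intra-class capacity is unavoidable for most state sequences, even if the type is known. The inter-class capacity $c_n$ is the price of not knowing the type. By counting types, they showed that $c_n=O(\log n)$ for fixed finite alphabets, and they concluded that an individual state sequence behaves, to first order, like an i.i.d. one.

Counting types says nothing when the states are more numerous than the letters observed. Yet this is the situation in which the conclusion would be most useful. If each "letter" is a file and each state is the parameter of that file, then adapting to the type means competing with the best prior in hindsight. One would like to know whether this is ever much more expensive than learning a prior that truly generates the parameters.

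Later work gives partial answers. The quantity $c_n$ is the maximum mutual information across the noisy permutation channel of Makur [10]. For a fixed, strictly positive, finite transition matrix of rank $r$, Tang and Polyanskiy [18] found the leading term $\frac{r-1}{2}\log n$. Han and Niles-Weed [5, Corollary 1.4] allowed general alphabets. Their bound on $c_n$ is a covering estimate for $C_n$ plus an additive term proportional to the $\chi^2$-capacity of the family. This term can be as large as the alphabet, and it is infinite as soon as two states have disjoint output supports. Sharper estimates of the underlying $\chi^2$-divergence appear in [9]. For a fixed regular family, these results are more precise than ours, but their error terms depend on the family.

Our main result is that no such dependence is needed. For every AVS and every $n$,

$$C_n\le c_n\le 12\,C_n. \tag{1}$$

Thus every upper or lower bound on the redundancy of a convex class of memoryless sources transfers to the corresponding AVS. In particular, however the alphabets grow with $n$, the adaptation cost per letter vanishes if and only if $C_n/n\to0$. The code that achieves (1) is explicit, although we make no claim about its computational cost.

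We do not claim that 12 is optimal. If the memoryless problem is given a proportionally longer block, however, the best constant can be identified. For every integer $k\ge2$,

$$c_n\le\Big(2+\frac{50}{\log k}\Big)C_{kn}, \tag{2}$$

and no constant below 2 can serve for any fixed $k$.

These bounds cannot be proved by using the same prior in both models. For a noiseless binary source, a uniform prior on the $\sqrt n$ most balanced types conveys about $\frac12\log n$ nats. The same prior on the Bernoulli parameter conveys only $O(1)$ nats. Our main step is to build, around any given type, a prior that magnifies its sampling fluctuations at all scales simultaneously. This prior puts power-law weights on random states.

In the last part of the paper, we consider directly observed outcomes and a general loss function. Comparisons between randomly ordered data and i.i.d. data are known under convexity assumptions [16], or with additive terms that come from concentration inequalities [2]. We prove that the two minimax regrets are always within a universal factor.

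The paper is organized as follows. Section II sets up the notation and recalls earlier results. Section III constructs the code and reduces (1) to an entropy inequality, which is proved in Section IV. Section V establishes (2). Section VI treats general loss functions.

## II. Background

Logarithms are natural, and redundancies are not normalized by $n$. We ignore integer length constraints and identify a code with a probability mass function (PMF) $Q$, so that its redundancy on a source $P$ is the divergence $D(P\|Q)$. We write $x^t=(x_1,\dots,x_t)$ and $\boldsymbol x=x^n$. The state set $\mathcal S$ and the alphabet $\mathcal X$ are finite and of arbitrary size. General alphabets are discussed at the end of Section III.

An AVS is given by $P(\boldsymbol x|\boldsymbol s)=\prod_{t=1}^n p(x_t|s_t)$. For a PMF $w$ on $\mathcal S$, let $p_w(x)=\sum_s w(s)p(x|s)$, and let $p_w^n$ be its $n$-fold product. The point mass at $s$ is denoted by $e_s$. The memoryless capacity is

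$$C_n=\min_Q\max_w D(p_w^n\|Q).$$

Let $G$ be a random PMF on $\mathcal S$ taking finitely many values, and let $\boldsymbol X\sim p_G^n$ given $G$. Define

$$C_n(w)=\sup\{I(G;\boldsymbol X): EG=w\}.$$

By the redundancy–capacity theorem [3], $C_n=\sup_w C_n(w)$.

A type class $T\subseteq\mathcal S^n$ consists of all sequences with a given empirical PMF $w_T$. Let

$$P_T(\boldsymbol x)=\frac1{|T|}\sum_{\boldsymbol s\in T}P(\boldsymbol x|\boldsymbol s).$$

The divergence $D(P(\cdot|\boldsymbol s)\|P_T)$ is the same for all $\boldsymbol s\in T$. Its value is the intra-class capacity $C(T)$, that is, the minimax redundancy over $T$. It is a lower bound in the following strong sense.

*Theorem 1 ([4, Theorem 2 and Section VI]):* For every code $Q$, every $T$, and every $\eta>0$, we have $D(P(\cdot|\boldsymbol s)\|Q)\ge C(T)-\eta$ for all but a fraction of at most $e^{-\eta}$ of the sequences $\boldsymbol s\in T$.

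For every $Q$,

$$\frac1{|T|}\sum_{\boldsymbol s\in T}D(P(\cdot|\boldsymbol s)\|Q)=C(T)+D(P_T\|Q). \tag{3}$$

If $Q$ is permutation invariant, as is every mixture of the $P_T$, then all terms on the left are equal. Hence the inter-class capacity is exactly the minimax cost of adaptation:

$$c_n=\min_Q\max_T D(P_T\|Q)=\min_Q\max_T\max_{\boldsymbol s\in T}\big[D(P(\cdot|\boldsymbol s)\|Q)-C(T)\big]. \tag{4}$$

We shall use two known tools. The first is Hoeffding's comparison [7]. Let $\hat W$ and $\hat W'$ be the empirical PMFs of $m\le n$ draws from $(s_1,\dots,s_n)$, with and without replacement, respectively. Then for every concave $\Phi$,

$$E\Phi(\hat W)\le E\Phi(\hat W'). \tag{5}$$

Indeed, complete the set of positions drawn with replacement, at random, to a set of size $m$. This set is uniformly distributed, and given the set, each of its positions has been drawn once on average. Jensen's inequality gives (5).

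The second tool is a weakened form of a bound of Nishiyama and Sason [11].

*Lemma 1:* Suppose a statistic $Z$ has variances $\sigma^2$ and $\sigma'^2$ under PMFs $P$ and $P'$, and its two means differ by $d\ne0$. Then

$$D(P\|P')\ge\frac{3d^2}{2\sigma^2+4\sigma'^2+d^2}.$$

A proof is included in Appendix I.

## III. From Memoryless Codes to Hierarchical Codes

Given a code $Q$ on $\mathcal X^m$, define a code on $\mathcal X^n$ by

$$\tilde Q(\boldsymbol x)=\frac1m\sum_{t=1}^m\ \sum_{y\in\mathcal X^{t-1}}Q(y)\prod_{j=1}^nQ(x_j|y). \tag{6}$$

Here $Q(y)$ is the probability of the prefix $y$, and $Q(\cdot|y)$ is the conditional PMF of the next letter. In words, we let $Q$ generate a fictitious past of random length, and then use its prediction as a memoryless code for the whole block. The code $\tilde Q$ is permutation invariant.

*Theorem 2:* Fix any AVS and any $n$, and let $R$ be a real concave function on the PMFs on $\mathcal S$.

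a) If a code $Q$ satisfies $D(p_w^n\|Q)\le R(w)$ for all $w$, then the code (6), with $m=n$, satisfies

$$D(P(\cdot|\boldsymbol s)\|\tilde Q)\le C(T)+12R(w_T)$$

for every $T$ and every $\boldsymbol s\in T$.

b) If a code $Q$ satisfies $D(P(\cdot|\boldsymbol s)\|Q)\le C(T)+R(w_T)$ for every $T$ and every $\boldsymbol s\in T$, then $D(p_w^n\|Q)\le R(w)$ for all $w$.

In particular, taking $R$ constant gives $C_n\le c_n\le12C_n$.

A nonconstant $R$, such as a concave function of the average cost of the states, allows simple types to be charged less than complex ones. Concavity cannot be dropped. Consider the noiseless binary source with $n$ even, let $Q$ be uniform, and put $R(w)=D(p_w^n\|Q)$. Since $R$ vanishes at the balanced type, a code meeting the conclusion of part a) would have to give probability zero to all other types.

The theorem also bears on the choice of the prior in a two-stage mixture, a question raised in [4]. For an AVS, one code competes with all choices of the weights on the types.

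*Corollary 1:* Let $\tilde Q$ be obtained from a minimax code for $\{p_w^n\}$. For every state sequence, the redundancy of $\tilde Q$ exceeds that of every permutation-invariant code by at most $12C_n$. For every $\Lambda\subseteq\mathcal S^n$ closed under permutations, its maximum redundancy over $\Lambda$ exceeds the capacity of $\Lambda$ by at most $12C_n$. No code achieves either property with an excess smaller than $C_n$.

Indeed, by (3), a permutation-invariant code has redundancy at least $C(T)$ on $T$, and the capacity of $\Lambda$ is at least $C(T)$ whenever $T\subseteq\Lambda$. The last assertion follows from (4) by considering the codes $P_T$ and the classes $\Lambda=T$.

The proof of Theorem 2 starts from the decomposition

$$D(P_T\|\tilde Q)=\Big[E_{P_T}\log\frac1{\tilde Q(\boldsymbol X)}-nH(p_{w_T})\Big]+\Delta(T), \tag{7}$$

where

$$\Delta(T)=nH(p_{w_T})-H(P_T)=D(P_T\|p_{w_T}^n)$$

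will be called the *entropy deficit* of $T$. The bracket is handled by the next lemma. It combines the variational bound for mixtures (see, e.g., [1]) with the averaging of predictors over time [19].

*Lemma 2:* Let $\boldsymbol X$ be any random vector whose $n$ marginals average to a PMF $q$. Then the code (6) satisfies

$$E\log\frac1{\tilde Q(\boldsymbol X)}\le nH(q)+\Big(1+\frac nm\Big)D(q^m\|Q).$$

*Proof:* Assume that the divergence is finite, and let $Y^m\sim q^m$. Jensen's inequality, applied to (6), gives

$$\log\frac1{\tilde Q(\boldsymbol x)}\le\frac1m\sum_{t=1}^mE\Big[\log\frac{q^{t-1}(Y^{t-1})}{Q(Y^{t-1})}+\sum_{j=1}^n\log\frac1{Q(x_j|Y^{t-1})}\Big].$$

By data processing, the first term has expectation at most $D(q^m\|Q)$. After averaging over $\boldsymbol X$, the second has expectation $nH(q)+nE\,D(q\|Q(\cdot|Y^{t-1}))$. By the chain rule, these conditional divergences sum over $t$ to $D(q^m\|Q)$. □

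The main difficulty lies in the entropy deficit.

*Theorem 3:* For every AVS, every $n$, and every type class $T$,

$$\Delta(T)\le10\,C_n(w_T).$$

Theorem 3 is proved in the next section.

*Proof of Theorem 2:* Under the hypothesis of part a), every $G$ with mean $w$ satisfies

$$I(G;\boldsymbol X)\le E\,D(p_G^n\|Q)\le ER(G)\le R(w).$$

Hence $C_n(w)\le R(w)$. By Lemma 2 and Theorem 3, the right side of (7) is at most $2R(w_T)+10R(w_T)$. Part a) now follows from (3).

Under the hypothesis of part b), (3) gives $D(P_T\|Q)\le R(w_T)$. Let $T$ be the type class of $n$ i.i.d. draws from $w$. Then $p_w^n=EP_T$ and $Ew_T=w$. By convexity of the divergence and concavity of $R$, we get $D(p_w^n\|Q)\le ER(w_T)\le R(w)$. □

Finally, let $\mathcal S$ be any set and $\mathcal X$ any measurable space. Define $c_n$ and $C_n$ as suprema of mutual information over finitely supported priors, on types and on finitely supported $w$, respectively. Each such mutual information is the supremum of its values under letterwise finite quantization of $\mathcal X$. Each capacity is therefore the supremum of the corresponding capacities of finite AVSs. Since our constants do not depend on the alphabets, (1) and (2) remain valid, with the value $\infty$ allowed.

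## IV. The Entropy Deficit of a Type Class

Fix a PMF $w$, and discard the states with $w(s)=0$ and the letters with $p_w(x)=0$. Let

$$L=L(s,x)=\frac{p(x|s)}{p_w(x)}.$$

We write $E_w$ for the average over $s\sim w$ with $x$ fixed, and $E_0$ for the average over $(s,x)\sim w\times p_w$. Note that $E_wL=1$ for every $x$. For real $m\ge1$, define

$$\lambda(m)=E_0\Big[L\log\frac{m-1+L}{m}\Big],\qquad \delta_x(m)=E_w\frac{(L-1)^2}{m+L},\qquad \delta(m)=\sum_xp_w(x)\delta_x(m).$$

The functions $\delta_x$ and $\delta$ are convex and nonincreasing, while $m\delta_x(m)$ and $m\delta(m)$ are nondecreasing. We first bound the deficit in terms of $\lambda$ and $\delta$. We then bound these functions by the capacity.

Let $\hat W_m$ be the empirical PMF of $m$ i.i.d. draws from $w$, and put $\rho_m=H(p_w)-EH(p_{\hat W_m})$. We claim that for $w=w_T$,

$$\Delta(T)\le\sum_{m=1}^n\rho_m. \tag{8}$$

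The argument is the chain rule used by Stam [17] in the noiseless case. If $\boldsymbol S$ is uniform on $T$, then

$$H(P_T)\ge\sum_tH(X_t|X^{t-1},S^{t-1})=\sum_tH(X_t|S^{t-1}).$$

Given $S^{t-1}$, the letter $X_t$ has PMF $p_v$, where $v$ is the empirical PMF of the remaining $n-t+1$ states. These states are a sample without replacement, so (5) yields (8).

Next, let $S_1,\dots,S_m\sim w$ and $X\sim p_w$ be independent, and put $L_j=L(S_j,X)$. Since $\rho_m=E\,D(p_{\hat W_m}\|p_w)$, symmetry gives

$$\rho_m=E\Big[L_1\log\frac{L_1+\dots+L_m}{m}\Big]\le\lambda(m). \tag{9}$$

The inequality is Jensen's, applied to $L_2,\dots,L_m$. This step is standard in channel resolvability [6].

For $m>1$ and every $x$, subtracting $E_w(L-1)/m=0$ shows that

$$E_w\frac{L(L-1)}{m-1+L}=\frac{m-1}{m}\,E_w\frac{(L-1)^2}{m-1+L}\ \in\ [0,\delta_x(m)]. \tag{10}$$

The average of the left side over $x\sim p_w$ is $-m\lambda'(m)$. Thus $0\le-m\lambda'(m)\le\delta(m)$, and integration by parts gives

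$$\sum_{m=1}^n\lambda(m)\le\lambda(1)+\int_1^n\lambda(m)\,dm\le n\lambda(n)+\int_1^n\delta(m)\,dm. \tag{11}$$

The two terms on the right call for different priors. For the first, equal weights on random states suffice.

*Lemma 3:* For every $w$ and $n$, we have $n\lambda(n)\le\frac{2e}{e-1}C_n(w)\le 4C_n(w)$.

*Proof:* Let $S_1,\dots,S_n$ be i.i.d. with PMF $w$, and let $G$ be their empirical PMF. Generate $X_t$ from $p(\cdot|S_{K_t})$, where the indices $K_t$ are independent and uniform. Then

$$I(G;\boldsymbol X)=\sum_t\big[H(X_t|X^{t-1})-H(X_t|S^n)\big].$$

Condition the first entropy also on $K^{t-1}$ and on the states that these indices select. The $t$th term is then at least the conditional information that $X_t$ carries about the states not yet selected. Since the states are independent, the chain rule shows that each unselected state contributes at least $I(S_1;X_1)$. The expected number of such states is $n(1-1/n)^{t-1}$. Summing over $t$,

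$$C_n(w)\ge(1-e^{-1})\,n^2I(S_1;X_1).$$

It remains to show that $\lambda(n)\le2nI(S_1;X_1)$. With $v=(L-1)/n$, we have

$$I(S_1;X_1)=E_0[(1+v)\log(1+v)],\qquad\lambda(n)=E_0[(1+nv)\log(1+v)].$$

So $2nI(S_1;X_1)-\lambda(n)=E_0h(v)$, where $h(v)=(2n-1+nv)\log(1+v)$. Since $h''(v)=(1+nv)/(1+v)^2$, the function $h$ is convex for $v\ge-1/n$. Hence $E_0h(v)\ge h(0)=0$. □

The integral in (11) collects contributions from all sample sizes $m$. Using a separate prior for each scale would lose a factor that grows with $n$. The next lemma uses a single prior for all scales. Its weights decay like a power of the index, and they are tuned so that, once the heavier states are known, the $i$th state is masked as if it were one of about $\kappa i$ states of equal weight. The analysis resembles successive cancellation in superposition coding.

*Lemma 4:* Let $1<\kappa\le3$ and $m_i=(i-1)\kappa+(\kappa+1)/2$. For every $w$ and $n$, and every $N\ge1$ with $m_N-1\le n(\kappa-1)^2/4$,

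$$\sum_{i=1}^N\delta(m_i)\le2C_n(w).$$

*Proof:* Define positive weights $u_N,u_{N-1},\dots,u_1$ recursively by

$$(m_i-1)u_i^2=\frac1n+\sum_{j=i+1}^Nu_j^2. \tag{12}$$

We first check that $u_i\ge1/n$ and $\sum_iu_i\le1$. Put $b=(\kappa+1)/2$. For $i<N$, (12) gives $(m_i-1)u_i^2=m_{i+1}u_{i+1}^2$, and so

$$\frac{u_{i+1}}{u_i}=\sqrt{\frac{i\kappa-b}{i\kappa+b}}\ \ge\ \frac{i\kappa-b}{i\kappa}.$$

The equality shows that the weights decrease, so $u_i\ge u_N=[n(m_N-1)]^{-1/2}\ge1/n$. The inequality shows that $(m_i-1)u_i\le i\kappa u_{i+1}$. Now sum the identity

$$\frac{\kappa-1}{2}u_i=(m_i-1)u_i-(i-1)\kappa u_i$$

over $i$. The terms telescope, leaving

$$\frac{\kappa-1}2\sum_{i=1}^Nu_i\le(m_N-1)u_N=\sqrt{\frac{m_N-1}{n}}\le\frac{\kappa-1}{2}.$$

Let $S_1,\dots,S_N$ be i.i.d. with PMF $w$, and define

$$G=w+\sum_{i=1}^Nu_i(e_{S_i}-w).$$

This is a random PMF with mean $w$. With $\boldsymbol X\sim p_G^n$, the independence of the states gives

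$$C_n(w)\ge I(S^N;\boldsymbol X)=\sum_{i=1}^NI(S_i;\boldsymbol X,S^{i-1}).$$

We show that the $i$th term is at least $\delta(m_i)/2$.

Fix $i$ and $s$, and write $m=m_i$. Let $P$ be the law of $(\boldsymbol X,S^{i-1})$ given $S_i=s$, and let $P'$ be its unconditional law. Define

$$g(x)=\frac{L(s,x)-1}{m+L(s,x)},\qquad\alpha=\sum_xp_w(x)g^2(x),\qquad\beta=\sum_xp(x|s)g^2(x),$$

and $\gamma=\sum_x[p(x|s)-p_w(x)]g(x)$. Then

$$\gamma=m\alpha+\beta,\qquad\gamma^2\le2(\alpha+\beta). \tag{13}$$

The identity holds because both sides equal $\sum_xp_w(x)(L-1)^2/(m+L)$. The inequality is the Cauchy–Schwarz inequality for the measure $|p(\cdot|s)-p_w|$, whose mass is at most 2.

Let $\bar g(s')=\sum_xp(x|s')g(x)$. Its variance under $w$ is at most $\alpha$. Consider the statistic

$$Z=\frac1n\sum_{t=1}^ng(X_t)-\sum_{j<i}u_j\bar g(S_j).$$

Given $S^N$, its mean is a constant plus $\sum_{j\ge i}u_j\bar g(S_j)$, and its variance is at most $n^{-1}\sum_xp_G(x)g^2(x)$. Its means under $P$ and $P'$ therefore differ by $d=u_i\gamma$. By the law of total variance, (12), and $u_i\ge1/n$,

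$$\sigma^2\le\alpha\sum_{j>i}u_j^2+\frac{\alpha+u_i\beta}{n}\le u_i^2[(m-1)\alpha+\beta],$$

$$\sigma'^2\le\alpha\sum_{j\ge i}u_j^2+\frac\alpha n=u_i^2m\alpha.$$

Together with (13), this gives

$$2\sigma^2+4\sigma'^2+d^2\le u_i^2(6m\alpha+4\beta)\le6u_i^2\gamma.$$

Hence $D(P\|P')\ge\gamma/2$ by Lemma 1, the case $\gamma=0$ being trivial. The average of $\gamma$ over $s\sim w$ is $\delta(m_i)$, and the lemma follows. □

*Proof of Theorem 3:* Take $\kappa=3$, so that $m_i=3i-1$. Let $N$ be the largest integer with $m_N\le n+1$. Then $m_N+1\ge n$.

Since $m\delta(m)$ is nondecreasing, the integral of $\delta$ over $[1,2]$ is at most $(2\log2)\delta(2)\le\frac32\delta(m_1)$. By convexity, the integral over $[m_i,m_{i+1}]$ is at most $\frac32[\delta(m_i)+\delta(m_{i+1})]$. The integral over $[m_N,m_N+1]$ is at most $\delta(m_N)$. Thus, for every $w$ and $n$,

$$\int_1^n\delta(m)\,dm\le3\sum_{i=1}^N\delta(m_i)\le6C_n(w). \tag{14}$$

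The theorem follows from (8), (9), (11), (14), and Lemma 3. □

## V. The Noiseless Source Is Asymptotically the Worst

Suppose that $\boldsymbol x=\boldsymbol s$ over a fixed alphabet of size $A\ge2$. Then $c_n$ is the logarithm of the number of types, so $c_n\sim(A-1)\log n$, as noted in [4]. On the other hand, $C_{kn}\sim\frac12(A-1)\log n$ for every fixed $k$ [8]. The ratio tends to 2. The next theorem shows that, for large $k$, no AVS has an appreciably larger ratio at any block length.

*Theorem 4:* For every AVS, every $n\ge1$, and every integer $k\ge2$,

$$c_n\le\Big(2+\frac{50}{\log k}\Big)C_{kn}.$$

Suppose that $0<C_n<\infty$ and $C_{2n}/C_n\to1$, as happens whenever $C_n$ is asymptotic to a constant times a power of $\log n$. Letting first $n$ and then $k$ tend to infinity, we obtain

$$1\le\liminf_{n\to\infty}\frac{c_n}{C_n}\le\limsup_{n\to\infty}\frac{c_n}{C_n}\le2.$$

The upper end is attained by the noiseless source. The lower end is attained by strictly positive finite matrices of rank at least two [10], [18].

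To prove the theorem, we must recover a factor of two that is lost in (9).

*Lemma 5:* For every $w$ and $n$,

$$\sum_{m=1}^n\rho_m\le n\lambda(n)+\frac12\int_1^n\delta(m)\,dm+6n\delta(n).$$

The proof is deferred to Appendix II.

*Proof of Theorem 4:* Fix $T$ and let $w=w_T$. Apply Lemma 4 with block length $kn$ and $\kappa=1+2/\sqrt k$. Its condition becomes $m_N\le n+1$, and the largest such $N$ satisfies $m_N+\kappa>n$. Since $\delta$ is nonincreasing and $\delta(1)\le m_1\delta(m_1)\le2\delta(m_1)$,

$$\int_1^n\delta(m)\,dm\le\frac{\kappa-1}{2}\delta(1)+\kappa\sum_{i=1}^N\delta(m_i)\le2\Big(1+\frac4{\sqrt k}\Big)C_{kn}.$$

Next we bound the other two terms of Lemma 5. With $v=(L-1)/m$, the derivative of $m\lambda(m)$ is

$$E_0\Big\{L\Big[\log(1+v)-\frac{v}{1+v}\Big]\Big\}\ge0.$$

Thus $m\lambda(m)$ is nondecreasing, and it is nonnegative because $\lambda(1)=\rho_1\ge0$. Using (11), (14), and Lemma 3 at block length $kn$, we get

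$$n\lambda(n)\log k\le\int_n^{kn}\lambda(m)\,dm\le10C_{kn},$$

$$n\delta(n)\log k\le\int_n^{kn}\delta(m)\,dm\le6C_{kn}.$$

By (8) and Lemma 5,

$$\Delta(T)\le\Big(1+\frac4{\sqrt k}+\frac{46}{\log k}\Big)C_{kn}.$$

Finally, form $\tilde Q$ from a minimax code for block length $m=kn$. By Lemma 2, the bracket in (7) is at most $(1+1/k)C_{kn}$. The theorem follows because $1/k+4/\sqrt k\le4/\log k$. □

## VI. General Loss Functions

We now assume that the outcomes $s_t\in\mathcal S$ are observed directly, with $\mathcal S$ finite, and replace code length by a general loss. After seeing $s^{t-1}$, a possibly randomized predictor chooses an action $a_t$ from an arbitrary set and incurs a loss $\ell(a_t,s_t)\in[0,\infty)$. The function

$$\Phi(w)=\inf_a\sum_sw(s)\ell(a,s)$$

is concave. Define two minimax regrets, where the infima are over predictors:

$$U_n=\inf\ \sup_w\Big[E\sum_{t=1}^n\ell(a_t,S_t)-n\Phi(w)\Big],\qquad\boldsymbol S\sim w^n,$$

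$$V_n=\inf\ \max_T\Big[E\sum_{t=1}^n\ell(a_t,S_t)-n\Phi(w_T)\Big],\qquad\boldsymbol S\text{ uniform on }T.$$

In the second problem, the data are an individual sequence presented in random order, and the reference is the best action in hindsight.

*Theorem 5:* For every finite $\mathcal S$, every action set, every loss function as above, and every $n$,

$$U_n\le V_n\le484\,U_n.$$

There is no additive term, so the theorem preserves logarithmic regret as well as square-root regret. It uses neither convexity of the loss nor uniform convergence.

Let $G$ be any random PMF, let $Y_1,Y_2,\dots$ be i.i.d. from $G$ given $G$, and put

$$r_t=E\Phi(E[G|Y^t])-E\Phi(G).$$

By concavity, $r_t$ is nonnegative and nonincreasing, and further conditioning can only reduce it. Since Bayes regret does not exceed minimax regret,

$$\sum_{t=0}^{n-1}r_t\le U_n. \tag{15}$$

Also, $U_n$ is nondecreasing, because each round has nonnegative expected regret under an i.i.d. source.

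The next lemma bounds the advantage of hindsight by the i.i.d. regret. A result of this kind, with a polynomial loss in the rate, was obtained in [15] by resampling. Our prior uses the weights of the Bayesian bootstrap [14].

*Lemma 6:* For every $w$ and $N$, the empirical PMF $\hat W_N$ of $N$ i.i.d. draws from $w$ satisfies

$$N\big[\Phi(w)-E\Phi(\hat W_N)\big]\le240\,U_N.$$

*Proof:* Let $S_1,\dots,S_N$ be i.i.d. with PMF $w$. For a vector $u\ge0$ with $\sum_iu_i\le1$, put

$$f(u)=\Phi(w)-E\Phi\Big(w+\sum_iu_i(e_{S_i}-w)\Big).$$

The function $f$ is convex, and $f(0)=0$. By Jensen's inequality, setting a coordinate to zero cannot increase $f$. Hence $f$ is nondecreasing in each coordinate.

Let $\Theta$ be uniform on the probability simplex in $\mathbb R^N$, independently of the states, and let $G=\sum_i\Theta_ie_{S_i}$. Generate $Y_t=S_{K_t}$, with the indices $K_t$ drawn from $\Theta$. The vector $\nu$ that counts the occurrences of each index in $K^t$ is uniform on the nonnegative integer vectors with sum $t$. Moreover,

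$$E[G|K^t,Y^t]=w+\sum_iu_i(\nu)(e_{S_i}-w),\qquad u_i(\nu)=\frac{\nu_i+1}{N+\sum_j\nu_j}\,1\{\nu_i>0\}.$$

Writing $f_t$ for the average of $f(u(\nu))$ over these vectors $\nu$, we obtain

$$r_t\ge Ef(\Theta)-f_t. \tag{16}$$

We now couple the counts to $\Theta$ in a different way. Let $\nu_i'=\lfloor N\Theta_i/4\rfloor$ and $\tau=\sum_i\nu_i'$, and note that $\tau<N$. The sets of $\Theta$ that produce different vectors $\nu'$ with the same sum are translates of one another. So, given $\tau=t$, the vector $\nu'$ has the same law as $\nu$. In addition,

$$u_i(\nu')\le\frac{2\nu'_i}{N}\le\frac{\Theta_i}{2}.$$

Therefore $Ef_\tau\le Ef(\Theta/2)\le\frac12Ef(\Theta)$. By Jensen's inequality, (16), and (15),

$$\Phi(w)-E\Phi(\hat W_N)=f(E\Theta)\le Ef(\Theta)\le2Er_\tau\le2U_N\,E\frac1{1+\tau}.$$

It remains to show that $E(1+\tau)^{-1}\le120/N$, and we may assume $N\ge100$. Let $J\le\tau$ be the number of indices with $\Theta_i\ge4/N$. Its mean is

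$$\mu=N(1-4/N)^{N-1}\ge0.96^{100}N\ge N/60.$$

Two of these events occur together with probability $(1-8/N)^{N-1}$, so they are negatively correlated and $\operatorname{Var}J\le\mu$. Consequently,

$$E\frac1{1+J}=\frac1{1+\mu}+E\frac{(J-\mu)^2}{(1+\mu)^2(1+J)}\le\frac2\mu\le\frac{120}N.\qquad\square$$

*Proof of Theorem 5:* An i.i.d. source is a mixture of uniform distributions on type classes, and $E\Phi(w_T)\le\Phi(w)$. This gives $U_n\le V_n$, as is well known [2].

For the other direction, note that there are finitely many types. The minimax theorem therefore provides an exchangeable vector $\boldsymbol S$ such that

$$V_n=\sum_{t=0}^{n-1}(A_t-B_n),\qquad A_t=E\Phi(M_t),\quad B_t=E\Phi(W_t).$$

Here $W_t$ is the empirical PMF of $S^t$, and $M_t$ is the conditional PMF of $S_{t+1}$ given $S^t$. By exchangeability, $M_t$ is also the conditional PMF of $S_n$. It is thus a martingale, and $A_t$ is nonincreasing.

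Take $G=W_n$, and generate $Y^t$ by sampling positions of $\boldsymbol S$ with replacement. At most $t$ positions are seen. Revealing their locations, and further positions up to a total of $t$, can only reduce $r_t$. By exchangeability and concavity,

$$r_t\ge E\Phi\Big(\frac tnW_t+\Big(1-\frac tn\Big)M_t\Big)-B_n\ge\Big(1-\frac tn\Big)(A_t-B_n)-\frac tn(B_n-B_t),$$

where terms with the factor $t/n$ are omitted for $t=0$.

Conditioning on the type of $\boldsymbol S$, and using (5) and Lemma 6, we have $t(B_n-B_t)\le240U_t\le240U_n$. Hence, for $t<h=\lceil n/2\rceil$,

$$A_t-B_n\le2r_t+\frac{480U_n}{n}.$$

Since $A_t$ is nonincreasing, (15) gives

$$V_n\le\frac nh\sum_{t<h}(A_t-B_n)\le4U_n+480U_n.\qquad\square$$

## Appendix I: Proof of Lemma 1

Let $P_t=(1-t)P+tP'$ for $0<t<1$. Differentiation and the Cauchy–Schwarz inequality give

$$\frac{d}{dt}D(P\|P_t)=t\sum\frac{(P-P')^2}{P_t}\ge\frac{t\,d^2}{\operatorname{Var}_{P_t}Z},$$

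where

$$\operatorname{Var}_{P_t}Z=(1-t)\sigma^2+t\sigma'^2+t(1-t)d^2.$$

Under the density $2t$ on $(0,1)$, this variance has mean $(2\sigma^2+4\sigma'^2+d^2)/6$. Integrating over $t$ and applying Jensen's inequality to the reciprocal proves the lemma. □

## Appendix II: Proof of Lemma 5

We first show that for every integer $m\ge1$,

$$\lambda(m)-\rho_m\ge\sum_xp_w(x)\,\delta_x(m)\Big[\frac12-\frac1m-\delta_x(m)\Big]. \tag{A1}$$

For $m=1$, the left side is zero and the right side is nonpositive. Let $m\ge2$. By (9),

$$\lambda(m)-\rho_m=E\Big[L_1\log\frac{m-1+L_1}{L_1+\dots+L_m}\Big].$$

Fix $X=x$ and $S_1$ with $L_1>0$. The conditional expectation of the logarithm is $D(P\|P')$, where $P=w^{m-1}$ is the law of $(S_2,\dots,S_m)$ and

$$\frac{P'}{P}=\frac{L_1+\dots+L_m}{m-1+L_1}=\frac1{m-1}\sum_{j=2}^m(1-\theta+\theta L_j),\qquad\theta=\frac{m-1}{m-1+L_1}.$$

Thus, under $P'$, one coordinate chosen at random has the PMF $w\cdot(1-\theta+\theta L)$, and the others are independent with PMF $w$.

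Let $g=(L-1)/(m+L)$, now viewed as a function of $s$. Put $\alpha=E_wg^2$, $\beta=E_wLg^2$, and $\gamma=E_w(L-1)g=\delta_x(m)$. The relations (13) hold for the same reasons as before. For $Z=\sum_{j=2}^mg(S_j)$,

$$d=\theta\gamma,\qquad\sigma^2\le(m-1)\alpha,\qquad\sigma'^2\le(m-1)\alpha+\beta.$$

Hence $2\sigma^2+4\sigma'^2+d^2\le6\gamma$, and Lemma 1 gives

$$D(P\|P')\ge\frac{\theta^2\gamma}{2}\ge\gamma\Big[\frac12-(1-\theta)\Big].$$

Multiply by $L_1$ and average over $S_1$. By (10) and the concavity of $L/(m-1+L)$,

$$E_w[L_1(1-\theta)]=E_w\frac{L(L-1)}{m-1+L}+E_w\frac{L}{m-1+L}\le\delta_x(m)+\frac1m.$$

Averaging over $x$ proves (A1).

We now sum (A1) over $m\le n$. The monotonicity of $\delta(m)$ and of $m\delta(m)$ gives

$$\sum_{m=1}^n\delta(m)\ge\int_1^n\delta(m)\,dm,\qquad\sum_{m=1}^n\frac{\delta(m)}m\le2n\delta(n).$$

Also, $\delta_x(m)\le E_w(L+1)=2$ and $\delta_x(m)\le n\delta_x(n)/m$. Therefore

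$$\sum_{m=1}^n\delta_x^2(m)\le\int_0^\infty\min\Big\{2,\frac{n\delta_x(n)}{m}\Big\}^2dm=4n\delta_x(n).$$

Combining these three estimates with (A1) and (11) proves the lemma. □
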